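\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}

\title[Tails of hitting times of reversiblizations]{Sharp tail bounds for hitting times of reversiblizations of Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $P_p$ be the power mean reversiblizations of a Markov generator $L$ on a finite set with respect to a distribution $\pi$, and let $\tau_A$ be the hitting time of a set $A$. Choi and Wolfer showed that, for chains started from $\pi$, the Laplace transform of $\tau_A(P_p)$ is monotone in $p$. We show that the tails are not monotone, and that instead, for $p<q$,
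\[
\mathbb{P}_\pi(\tau_A(P_q)>s)\le \mathbb{P}_\pi(\tau_A(P_p)>t)^{\tanh(s/t)} .
\]
The exponent is optimal whenever $p\le 0\le q$, and so for any two of the arithmetic, geometric and harmonic means. For $\pi$-stationary $L$, we also determine the optimal exponent when $L$ itself is compared with its reversiblization by any symmetric homogeneous mean. For $P_p$ this exponent equals $\tanh(s/t)$ if and only if $p\le 1/3$, and for the additive reversiblization it equals $1-e^{-s/t}$. The threshold comes from a Stroock--Varopoulos inequality for non-reversible $\pi$-stationary generators, which holds with the reversible constant when energy is measured by the Lorentz mean reversiblization $P_{1/3}$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Suppose that one reversiblization of a Markov generator $L$ is unlikely to avoid a set $A$ up to time $t$. Does the same hold for a reversiblization with larger rates, or for $L$ itself? \cite{CW23} obtain the power mean reversiblizations $P_p$ as projections of $L$ under $\alpha$-divergences, and prove an arithmetic-geometric-harmonic mean (AM-GM-HM) inequality for them. For hitting times, their Theorem 3.7 states that
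\begin{equation}\label{eq:CW}
\mathbb{E}_\pi e^{-\lambda\tau_A(P_p)}\le \mathbb{E}_\pi e^{-\lambda\tau_A(P_q)},\qquad p<q,\ \lambda>0,
\end{equation}
and hence that $\mathbb{E}_\pi\tau_A(P_q)\le\mathbb{E}_\pi\tau_A(P_p)$. The proof rests on a variational principle of \cite{HM18}, who use it to compare a non-reversible chain with its additive reversiblization. The two Metropolis--Hastings reversiblizations are compared in the same way by \cite{CH20}.

The chance that a sampler misses $A$ in a run of given length is a tail probability, and the known results say little about how such probabilities compare. The principal Dirichlet eigenvalue is monotone in $p$, which orders the decay rates as $t\to\infty$. The estimates of \cite{AB92}, recently refined by \cite{BHT26}, show that this eigenvalue describes the whole tail when the hitting time is much longer than the relaxation time. On the negative side, \cite{DP13} and \cite{HP18} show that hitting and mixing times from a worst starting point are sensitive to bounded changes of the conductances. We are not aware of an earlier comparison of stationary tails at finite times that holds without a separation of time scales. Our contributions are the following.

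\begin{enumerate}
\item \textbf{A tail version of the AM-GM-HM inequality.} For $p<q$, the tail of $\tau_A(P_q)$ at time $s$ is at most the tail of $\tau_A(P_p)$ at time $t$ raised to the power $\tanh(s/t)$. For $p\le0\le q$ we construct chains showing that no larger exponent is valid. At equal times the optimal exponent is thus $\tanh 1=0.7615\ldots$.

\item \textbf{Optimal exponents for the non-reversible chain.} For $\pi$-stationary $L$ and any symmetric homogeneous mean, we find the optimal exponent in the same comparison between $L$ and its reversiblization by that mean. Among power means, the exponent is $\tanh(s/t)$ up to the Lorentz mean $p=1/3$, and is strictly smaller beyond it.

\item \textbf{All functionals that are ordered.} For every $p<q$, the inequalities $\mathbb{E}_\pi\varphi(\tau_A(P_q))\le\mathbb{E}_\pi\varphi(\tau_A(P_p))$ that hold universally, with $\varphi'$ continuous and of polynomial growth, are exactly those implied by \eqref{eq:CW}. In particular, neither the tails nor any moment of order greater than one is ordered.
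\end{enumerate}

The upper bounds use two classical tools: the change of measure of \cite{DV75}, and the differentiation of norms with a moving exponent due to \cite{G75}, with a constant term as in \cite{DS84}. Here the exponent moves in the direction opposite to that of hypercontractivity, and no logarithmic Sobolev inequality is assumed.

Section \ref{sec:prelim} fixes notation. Section \ref{sec:upper} proves the Stroock--Varopoulos inequality and the tail bounds. The extremal chains are built in Section \ref{sec:lower}, and the ordered functionals are characterized in Section \ref{sec:functionals}.

\section{Preliminaries}\label{sec:prelim}

Let $\pi$ be a positive probability distribution on a finite set $\X$. We write $\mathcal{L}$ for the Markov generators on $\X$ and $\mathcal{L}(\pi)$ for the $\pi$-reversible ones. A generator $L$ is $\pi$-stationary if $\pi L=0$. Its $\pi$-dual has off-diagonal entries $L_\pi(x,y)=\pi(y)L(y,x)/\pi(x)$.

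By a \emph{mean} we understand a symmetric function $\M:[0,\infty)^2\to[0,\infty)$, homogeneous of degree one, with $\min\{a,b\}\le\M(a,b)\le\max\{a,b\}$. It defines a reversiblization $P_\M\in\mathcal{L}(\pi)$ of $L$ by
\[
P_\M(x,y):=\M(L(x,y),L_\pi(x,y)),\qquad x\ne y.
\]
The power means are $\M_p(a,b)=((a^p+b^p)/2)^{1/p}$, extended by continuity to $p\in\{0,\pm\infty\}$ and to $ab=0$. We shorten a subscript $\M_p$ to $p$. Thus $P_{-\infty},P_{-1},P_0,P_{1/3},P_1$ are the Metropolis--Hastings, harmonic (Barker), geometric, Lorentz and additive reversiblizations. The off-diagonal entries of $P_p$ are non-decreasing in $p$.

For $G\in\mathcal{L}$ and $\emptyset\ne A\subsetneq\X$, let $\tau_A(G)=\inf\{t\ge0:X_t\in A\}$, where $(X_t)$ has generator $G$. We set
\[
T_G(t):=\mathbb{P}_\pi(\tau_A(G)>t),\qquad \E_G(f,g):=-\pi(f\,Gg).
\]
For $M\in\mathcal{L}(\pi)$ we have $\E_M(f,f)=\sum_{\{x,y\}}\pi(x)M(x,y)(f(x)-f(y))^2$, the sum being over unordered pairs.

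For $u\in(0,1)$ and $\rho,\sigma\ge0$, let
\[
D_u(\rho,\sigma):=u\rho+(1-u)\sigma-\rho^u\sigma^{1-u}\ge0 .
\]
This is $u(1-u)$ times the $\alpha$-divergence between $\rho$ and $\sigma$ with $\alpha=u$, and it is concave in $u$. To each mean we attach the function
\begin{equation}\label{eq:c}
c_\M(u):=\inf\frac{aD_u(\rho,\sigma)+bD_u(\sigma,\rho)}{\M(a,b)(\sqrt\rho-\sqrt\sigma)^2},
\end{equation}
where the infimum is over distinct $\rho,\sigma>0$ and over $a,b\ge0$ with $\M(a,b)>0$.

\section{Bounding the tails of hitting times via $\alpha$-divergences}\label{sec:upper}

\subsection{A Stroock--Varopoulos inequality for mean reversiblizations}

For $L\in\mathcal{L}(\pi)$ and $\rho\ge0$, the inequality of \cite{S84} and \cite{V85} reads
\[
\E_L(\rho^{1-u},\rho^u)\ge4u(1-u)\,\E_L(\sqrt\rho,\sqrt\rho).
\]
For non-reversible $L$, the usual substitute has the additive reversiblization on the right and the smaller constant $2\min\{u,1-u\}$; see \cite{DSC96}. The following theorem contains both inequalities, and shows that the reversible constant is recovered with the Lorentz mean. It is proved in Section \ref{sss:SV}.

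\begin{theorem}[Stroock--Varopoulos inequality and the Lorentz mean]\label{thm:SV}
Let $\M$ be a mean and $u\in(0,1)$.
\begin{enumerate}
\item\label{it:ineq} (Functional inequality) If $L$ is $\pi$-stationary and $\rho:\X\to[0,\infty)$, then
\[
\E_L(\rho^{1-u},\rho^u)\ge c_\M(u)\,\E_{P_\M}(\sqrt\rho,\sqrt\rho).
\]
\item\label{it:shape} (General bounds) The function $c_\M$ is concave, $c_\M(u)=c_\M(1-u)$, and
\[
\min\{u,1-u\}\le c_\M(u)\le4u(1-u).
\]
\item\label{it:below} (Up to the Lorentz mean) If $\M\le\M_{1/3}$, then $c_\M(u)=4u(1-u)$.
\item\label{it:above} (Beyond the Lorentz mean) If $p>1/3$ and $u\ne1/2$, then $c_p(u)<4u(1-u)$. If $1\le p\le\infty$, then $c_p(u)=2^{1/p}\min\{u,1-u\}$.
\end{enumerate}
\end{theorem}

\begin{rk}[On the logarithmic mean]
The logarithmic mean is at most $\M_{1/3}$ \citep{L74}. Item \eqref{it:below} therefore covers the reversiblization $C_{1,\ln}$ of \cite{CW23}.
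\end{rk}

\subsubsection{Proof of Theorem \ref{thm:SV}}\label{sss:SV}

We begin with item \eqref{it:ineq}. Put $Q(x,y)=\pi(x)L(x,y)$. Stationarity gives $\sum_{x\ne y}Q(x,y)(\rho(y)-\rho(x))=0$, so
\[
\E_L(\rho^{1-u},\rho^u)=\sum_{x\ne y}Q(x,y)\big(\rho(x)-\rho(x)^{1-u}\rho(y)^u\big)=\sum_{x\ne y}Q(x,y)D_u(\rho(y),\rho(x)).
\]
Apply \eqref{eq:c} to each pair $\{x,y\}$ with $a=Q(x,y)$ and $b=Q(y,x)$, using continuity where $\rho$ vanishes. Since $\M(a,b)=\pi(x)P_\M(x,y)$, the claim follows.

For item \eqref{it:shape}, $c_\M$ is an infimum of concave functions, and it is symmetric because $D_{1-u}(\rho,\sigma)=D_u(\sigma,\rho)$. Since $D_u$ is concave and non-negative in $u$,
\begin{equation}\label{eq:young}
D_u(\rho,\sigma)\ge2\min\{u,1-u\}D_{1/2}(\rho,\sigma)=\min\{u,1-u\}(\sqrt\rho-\sqrt\sigma)^2 .
\end{equation}
Together with $a+b\ge\M(a,b)$, this gives the lower bound. For the rest of the proof we use homogeneity to take $(\rho,\sigma)=(e^z,e^{-z})$ with $z\neq0$, and we put $\beta=2u-1$. Then
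\begin{align*}
B_+&:=D_u(\rho,\sigma)=\cosh z+\beta\sinh z-e^{\beta z},\\
B_-&:=D_u(\sigma,\rho)=\cosh z-\beta\sinh z-e^{-\beta z},\\
B_0&:=2u(1-u)(\sqrt\rho-\sqrt\sigma)^2=(1-\beta^2)(\cosh z-1),
\end{align*}
and the ratio in \eqref{eq:c} is $4u(1-u)$ times
\begin{equation}\label{eq:ratio}
\frac{aB_++bB_-}{2\M(a,b)B_0}.
\end{equation}
As $z\to0$,
\begin{equation}\label{eq:taylor}
\frac{B_\pm}{B_0}=1\pm\frac{\beta z}{3}+\frac{\beta^2z^2}{12}+O(z^3).
\end{equation}
Taking $a=b$ and $z\to0$ gives the upper bound in item \eqref{it:shape}.

For item \eqref{it:above}, take $a=1-\beta z/2$ and $b=1+\beta z/2$. For finite $p$ we have $\M_p(a,b)=1+(p-1)\beta^2z^2/8+O(z^4)$. By \eqref{eq:taylor}, the ratio \eqref{eq:ratio} equals
\[
1+\frac{1-3p}{24}\beta^2z^2+O(z^3),
\]
which is less than $1$ for small $z$ if $p>1/3$ and $\beta\ne0$. For $1\le p\le\infty$, the inequality $a+b\ge2^{1/p}\M_p(a,b)$ and \eqref{eq:young} give $c_p(u)\ge2^{1/p}\min\{u,1-u\}$. Taking $b=0$ and $z\to\pm\infty$ shows that equality holds. This also settles the strict inequality for $p=\infty$.

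It remains to prove item \eqref{it:below}. We claim that
\begin{equation}\label{eq:key}
3B_+B_-\ge B_0(B_++B_-+B_0).
\end{equation}
Assume this for the moment. Adding $B_+B_-$ to both sides and using $B_+B_-+B_0^2\ge2B_0\sqrt{B_+B_-}$, we get $4B_+B_-\ge B_0(\sqrt{B_+}+\sqrt{B_-})^2$. Equivalently,
\[
\big(B_+^{-1/2}+B_-^{-1/2}\big)^2\le4/B_0 .
\]
H\"older's inequality then yields
\[
8\M_{1/3}(a,b)=(a^{1/3}+b^{1/3})^3\le(aB_++bB_-)\big(B_+^{-1/2}+B_-^{-1/2}\big)^2\le\frac{4(aB_++bB_-)}{B_0}.
\]
Hence \eqref{eq:ratio} is at least $1$ whenever $\M\le\M_{1/3}$, as required.

We prove \eqref{eq:key} by showing that the difference of its two sides has non-negative Taylor coefficients in $z$. Direct multiplication gives
\begin{align*}
B_+B_-&=2+(1-\beta^2)\sinh^2z-(1-\beta)\cosh((1+\beta)z)-(1+\beta)\cosh((1-\beta)z),\\
B_0(B_++B_-)&=2(1-\beta^2)(\cosh z-1)(\cosh z-\cosh\beta z).
\end{align*}
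The functions $B_+B_-$, $B_0(B_++B_-)$ and $B_0^2$ are even in $z$ and vanish at $0$. For odd $n\ge1$, their coefficients of $(1-\beta^2)z^{n+1}/(n+1)!$ are respectively
\begin{gather*}
2^n-(1+\beta)^n-(1-\beta)^n,\\
2^{n+1}-2-(1+\beta)^{n+1}-(1-\beta)^{n+1}+2\beta^{n+1},\\
(1-\beta^2)(2^n-2).
\end{gather*}
The corresponding coefficient of $3B_+B_--B_0(B_++B_-+B_0)$ is therefore
\[
h_n(\beta)=(2^n-2)\beta^2+4-2\beta^{n+1}-(2-\beta)(1+\beta)^n-(2+\beta)(1-\beta)^n .
\]
By the binomial theorem,
\begin{equation}\label{eq:hn}
h_n(\beta)=(2^n-2)\beta^2+2\sum_{\substack{2\le j\le n-1\\ j\text{ even}}}\binom{n}{j-1}\frac{3j-2n-2}{j}\,\beta^j .
\end{equation}
In particular $h_1=h_3=h_5=0$. Let $n\ge7$. By \eqref{eq:hn}, the leading coefficient of $h_n$ is positive, and its coefficients change sign at most twice. By Descartes' rule, $h_n$ has at most two positive roots. Moreover,
\[
h_n(1)=0,\qquad h_n'(1)=(6-n)2^{n-1}-2n-6<0 .
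\]
So one positive root is $1$ and the other lies in $(1,\infty)$. It follows that $h_n>0$ on $(0,1)$. As $h_n$ is even, it is non-negative on $[-1,1]$, which proves \eqref{eq:key}. \qed

\subsection{A tail version of the arithmetic-geometric-harmonic mean inequality}

By item \eqref{it:shape} of Theorem \ref{thm:SV}, for each $r>0$ there is a unique $\theta\in(0,1)$ such that
\begin{equation}\label{eq:Theta}
\int_{(1-\theta)/2}^{(1+\theta)/2}\frac{du}{c_\M(u)}=r .
\end{equation}
We denote it by $\Theta_\M(r)$. Items \eqref{it:below} and \eqref{it:above} give
\begin{equation}\label{eq:values}
\begin{aligned}
\Theta_\M(r)&=\tanh r &&\text{if }\M\le\M_{1/3},\\
\Theta_p(r)&<\tanh r &&\text{if }p>1/3,\\
\Theta_p(r)&=1-\exp(-2^{1/p-1}r) &&\text{if }1\le p\le\infty .
\end{aligned}
\end{equation}
The proof of the next theorem is in Section \ref{sss:tail}.

\begin{theorem}[Comparison of tails]\label{thm:tail}
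Let $s,t>0$ and $\emptyset\ne A\subsetneq\X$.
\begin{enumerate}
\item\label{it:nonrev} (A chain and its reversiblization) If $L$ is $\pi$-stationary and $\M$ is a mean, then
\[
T_L(s)\le T_{P_\M}(t)^{\Theta_\M(s/t)} .
\]
\item\label{it:rev} (Two reversible chains) If $M,M'\in\mathcal{L}(\pi)$ and $\E_{M'}(f,f)\ge\E_M(f,f)$ for all $f$, then
\[
T_{M'}(s)\le T_M(t)^{\tanh(s/t)} .
\]
\end{enumerate}
\end{theorem}

The hypothesis of item \eqref{it:rev} holds under the Peskun ordering, that is, when the off-diagonal entries of $M'$ dominate those of $M$. This gives the following counterpart of \eqref{eq:CW}.

\begin{corollary}[AM-GM-HM inequality for tails]\label{cor:AGH}
For every $L\in\mathcal{L}$, all $-\infty\le p<q\le\infty$ and all $s,t>0$,
\[
T_{P_q}(s)\le T_{P_p}(t)^{\tanh(s/t)} .
\]
\end{corollary}

\begin{rk}[On matching a given failure probability]
Suppose that $T_{P_p}(t)=\varepsilon\le1/e$. Since $\tanh r\ge1-2e^{-2r}$, we get $T_{P_q}(s)\le e\varepsilon$ at time $s=\frac t2\ln(2\ln(1/\varepsilon))$.
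\end{rk}

\subsubsection{Proof of Theorem \ref{thm:tail}}\label{sss:tail}

We first turn the tail of a reversible chain at a single time into a functional inequality.

\begin{lemma}[Entropy and energy outside $A$]\label{lem:DV}
Let $M\in\mathcal{L}(\pi)$, and let $\rho\ge0$ vanish on $A$ and satisfy $\pi(\rho)=1$. Then
\[
\pi(\rho\ln\rho)+t\,\E_M(\sqrt\rho,\sqrt\rho)\ge-\ln T_M(t).
\]
\end{lemma}

\begin{proof}
Put $f=\sqrt\rho$. Let $\widetilde{\mathbb{P}}$ be the law on $[0,t]$ of the chain on $\{f>0\}$ with rates $M(x,y)f(y)/f(x)$, started from its reversible distribution $\rho\pi$. This chain avoids $A$. On paths in $\{f>0\}$, its density with respect to the $M$-chain started from $\pi$ is
\[
Z=f(X_0)f(X_t)\exp\Big(-\int_0^t\frac{Mf}{f}(X_r)\,dr\Big).
\]
By stationarity, $\widetilde{\mathbb{E}}\ln Z=\pi(\rho\ln\rho)+t\,\E_M(f,f)$. Jensen's inequality gives $T_M(t)\ge\widetilde{\mathbb{E}}Z^{-1}\ge\exp(-\widetilde{\mathbb{E}}\ln Z)$.
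\end{proof}

For item \eqref{it:nonrev}, let $G=L$, $M=P_\M$ and $c=c_\M$. For item \eqref{it:rev}, let $G=M'$ and $c(u)=4u(1-u)$. In both cases Theorem \ref{thm:SV} gives
\begin{equation}\label{eq:hyp}
\E_G(\rho^{1-u},\rho^u)\ge c(u)\,\E_M(\sqrt\rho,\sqrt\rho);
\end{equation}
in the second case we apply it to $M'$, which is its own Lorentz mean reversiblization.

Let $\theta$ be the claimed exponent. By \eqref{eq:Theta}, there is a solution of $u'=c(u)/t$ on $[0,s]$ with $u(0)=(1-\theta)/2$ and $u(s)=(1+\theta)/2$. The function $f_r(x)=\mathbb{P}_x(\tau_A(G)>r)$ vanishes on $A$. Outside $A$ it is positive and solves $\partial_rf_r=Gf_r$. Define
\[
\Phi(r)=u(r)\ln\pi\big(f_r^{1/u(r)}\big),\qquad \rho_r=\frac{f_r^{1/u(r)}}{\pi\big(f_r^{1/u(r)}\big)} .
\]
Differentiating, and then using \eqref{eq:hyp} and Lemma \ref{lem:DV}, we obtain
\begin{align*}
\Phi'&=-u'\,\pi(\rho_r\ln\rho_r)-\E_G(\rho_r^{1-u},\rho_r^u)\\
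&\le-u'\big(\pi(\rho_r\ln\rho_r)+t\,\E_M(\sqrt{\rho_r},\sqrt{\rho_r})\big)\le u'\ln T_M(t).
\end{align*}
Now $\Phi(0)\le0$, and $\Phi(s)\ge\ln\pi(f_s)=\ln T_G(s)$ by Jensen's inequality. Integrating over $[0,s]$ gives $\ln T_G(s)\le\theta\ln T_M(t)$. \qed

\section{Constructing extremal chains via clocked random walks}\label{sec:lower}

This section shows that the exponents in item \eqref{it:nonrev} of Theorem \ref{thm:tail}, and in Corollary \ref{cor:AGH} when $p\le0\le q$, cannot be increased, even at the price of a constant factor. The proof occupies Sections \ref{ss:walk} and \ref{ss:proof}.

\begin{theorem}[Optimality of the exponents]\label{thm:sharp}
Let $s,t,K>0$. In each of the following cases there exist a finite set $\X$, a distribution $\pi$, an irreducible $\pi$-stationary generator $L$ and a set $A$ for which the displayed inequality holds.
\begin{enumerate}
\item\label{it:s1} (A chain and its reversiblization) $\M$ is any mean and $\theta'>\Theta_\M(s/t)$:
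\[
T_L(s)>K\,T_{P_\M}(t)^{\theta'} .
\]
\item\label{it:s2} (Two power means) $-\infty\le p\le0\le q\le\infty$, $p<q$ and $\theta'>\tanh(s/t)$:
\[
T_{P_q}(s)>K\,T_{P_p}(t)^{\theta'} .
\]
\end{enumerate}
\end{theorem}

Combining this with Theorem \ref{thm:tail} and \eqref{eq:values} identifies the Lorentz mean as a threshold.

\begin{corollary}[The Lorentz threshold]\label{cor:Lorentz}
Fix $s,t>0$ and $p\in[-\infty,\infty]$. The inequality
\[
T_L(s)\le T_{P_p}(t)^{\tanh(s/t)}
\]
holds for all finite $\X$, all $\pi$, all $\pi$-stationary $L$ and all $A$ if and only if $p\le1/3$. For the additive reversiblization, the optimal exponent is $1-e^{-s/t}$.
\end{corollary}

\begin{rk}[On running the faster chain for longer]
All the optimal exponents are less than $1$. Consequently there is no universal constant $K$ with $T_{P_1}(Kt)\le K\,T_{P_0}(t)$, with $T_{P_0}(Kt)\le K\,T_{P_{-1}}(t)$, or with $T_L(Kt)\le K\,T_{P_1}(t)$.
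\end{rk}

\begin{rk}[On indices of the same sign]
If $p$ and $q$ are both positive or both negative, then $\M_q/\M_p$ is bounded and the construction below does not apply. We do not determine the optimal exponent in Corollary \ref{cor:AGH} for these pairs. Section \ref{sec:functionals} shows that their tails are still not ordered.
\end{rk}

A state of the extremal chain consists of a position $x$, with stationary weight $e^{-x}$, and a clock. The clock selects a random walk for the position, and a window in which the position must stay to avoid $A$. Each window has small mass or is left quickly, and these two costs add up to the same amount for all windows. The slower chain can hardly move its clock, so it pays this amount. The faster chain can pass from one window to the next, which turns out to be cheaper.

\subsection{Random walks that nearly attain $c_\M$}\label{ss:walk}

Consider a random walk on $k^{-1}\mathbb{Z}$ that jumps by $z\ne0$ at rate $w(z)$, where $w\ge0$ has finite support. Put
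\[
\kappa(v)=\sum_zw(z)(e^{vz}-1).
\]
The measure $e^{-x}$ is invariant exactly when $\kappa(1)=0$. The $\M$-reversiblization with respect to this measure is the walk with rates $\bar w(z)=\M(w(z),e^{-z}w(-z))$. Since $\bar w(-z)=e^z\bar w(z)$, its generator maps the function $e^{x/2}$ to $-\Lambda(w)e^{x/2}$, where
\begin{equation}\label{eq:Lambda}
\Lambda(w)=\sum_{z>0}\bar w(z)(e^{z/2}-1)^2 .
\end{equation}

\begin{lemma}[Nearly optimal walks]\label{lem:walk}
Suppose that $c=c_\M$ is differentiable at $u\in(0,1)$, and let $\delta>0$. There is an integer $k_0$ such that, for every multiple $k$ of $k_0$, some walk on $k^{-1}\mathbb{Z}$ with $w(\pm1/k)>0$ satisfies
\[
\kappa(1)=0,\qquad\Lambda(w)\ge1,\qquad|\kappa(u)+c(u)|+|\kappa'(u)+c'(u)|<\delta .
\]
If $\M\le\M_{1/3}$, the walk can be chosen reversible with respect to $e^{-x}$.
\end{lemma}

\begin{proof}
Take $a,b\ge0$ and a rational $z>0$ with $\M(a,b)(e^{z/2}-1)^2=1$, and put
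\[
\psi(v)=aD_v(e^z,1)+bD_v(1,e^z).
\]
By homogeneity, symmetry and continuity in $z$, the infimum of $\psi(u)$ over these choices is $c(u)$. For all $v\in(0,1)$,
\[
c(v)\le\psi(v)\le\psi(u)+\psi'(u)(v-u).
\]
Along a minimizing sequence, $\psi'(u)$ is therefore bounded, and each of its limit points is a supergradient of $c$ at $u$, hence equals $c'(u)$. Fix $(a,b,z)$ with $|\psi(u)-c(u)|+|\psi'(u)-c'(u)|<\delta$.

Set $w(z)=a$ and $w(-z)=be^z$. These two jumps contribute $dv-\psi(v)$ to $\kappa(v)$, where $d=(a-b)(e^z-1)$. Let $kz$ be an integer greater than $1$. If $d\neq0$, add a jump of size $h=-\operatorname{sgn}(d)/k$ at rate $-d/(e^h-1)>0$. Then
\[
\kappa(v)=-\psi(v)+d\Big(v-\frac{e^{vh}-1}{e^h-1}\Big).
\]
So $\kappa(1)=0$, and $\kappa\to-\psi$ in $C^1[0,1]$ as $k\to\infty$. If $d=0$, we already have $\kappa=-\psi$. Finally add $\eta$ to $w(1/k)$ and $\eta e^{1/k}$ to $w(-1/k)$, with $\eta>0$ small. This preserves $\kappa(1)=0$. The term of \eqref{eq:Lambda} indexed by $z$ equals $1$, so $\Lambda(w)\ge1$.

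If $\M\le\M_{1/3}$, then by \eqref{eq:taylor} and item \eqref{it:below} of Theorem \ref{thm:SV} there is a minimizing sequence with $a=b$. In that case $d=0$ and the walk is reversible.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{ss:proof}

Rescaling time, we assume $t=1$. In case \eqref{it:s2} we put $\M=\M_p$ and use only reversible walks from Lemma \ref{lem:walk}. In both cases let $c=c_\M$ and $\theta=\Theta_\M(s)$. We call $P_\M$ the \emph{slow} chain. The \emph{fast} chain is $L$ in case \eqref{it:s1} and $P_q$ in case \eqref{it:s2}. Fix $\varepsilon\in(0,1/5)$ with
\begin{equation}\label{eq:eps}
\theta+4\varepsilon<(1-\varepsilon)\theta' .
\end{equation}

\subsubsection{The trajectory}
Let $u:[0,s]\to(0,1)$ solve $u'=-c(u)$ with $u(0)=(1+\theta)/2$. By \eqref{eq:Theta}, $u(s)=(1-\theta)/2$. Put
\[
\gamma(r)=\frac{c(u(0))}{c(u(r))},\qquad U(r)=1-\gamma(r).
\]
Since $c$ is concave and symmetric, $U$ is Lipschitz, $0\le U<1$ and $U(0)=U(s)=0$. Outside a countable set, $U'=-\gamma\,c'(u)$. Integration by parts gives
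\begin{equation}\label{eq:action}
\int_0^s\big(uU'+\gamma\,c(u)\big)\,dr=\int_0^s(U+\gamma)\,c(u)\,dr=u(0)-u(s)=\theta .
\end{equation}

Divide $[0,s]$ into $m\ge3$ intervals of length $\Delta=s/m$. In the $i$-th interval choose $r_i$ such that $c$ is differentiable at $u_i=u(r_i)$, and put $\gamma_i=\gamma(r_i)$. Let $w_i$ and $\kappa_i$ be given by Lemma \ref{lem:walk} at $u_i$, on a common lattice $k^{-1}\mathbb{Z}$. Define
\[
v_i=\gamma_i\kappa_i'(u_i),\qquad U_0=0,\qquad U_i=\Delta(v_1+\dots+v_i).
\]
As $\delta\to0$ we have $v_i\to U'(r_i)$ and $\kappa_i(u_i)\to-c(u_i)$. With $c'$ read as the right derivative, $-\gamma\,c'(u)$ is the product of a continuous function and a bounded monotone function, so it is Riemann integrable. Taking first $m$ large and then $\delta$ small, we may thus assume that $\gamma$ varies by less than $\varepsilon$ on each of the $m$ closed intervals and, by \eqref{eq:action}, that
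\begin{equation}\label{eq:discrete}
\max_i|U_i-U(i\Delta)|<\varepsilon,\qquad\Delta\sum_{i=1}^m\big(u_iv_i-\gamma_i\kappa_i(u_i)\big)<\theta+\varepsilon .
\end{equation}
All these objects are now fixed. We let an integer $N$ tend to infinity, and write $C$ for positive constants independent of $N$.

\subsubsection{The chain}
The position takes values in $(k^{-1}\mathbb{Z}\cap[0,3N])\cup\{\partial\}$, with weights $\mu(x)=e^{-x}$ and $\mu(\partial)=1$. Let $G_i$ be the generator of the walk with rates $N\gamma_iw_i$, in which jumps out of $[0,3N]$ are redirected to $\partial$, and
\[
G_i(\partial,y)=N\gamma_i\sum_{x\in k^{-1}\mathbb{Z}\setminus[0,3N]}e^{-x}w_i(y-x).
\]
The flows into and out of each lattice point are those of the unrestricted walk, so $\mu G_i=0$. Each $G_i$ is irreducible, and it is $\mu$-reversible in case \eqref{it:s2}.

The clock is a walk on a cycle that is divided into $m$ consecutive arcs, called stages $1,\dots,m$.
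\begin{itemize}
\item In case \eqref{it:s1}, let $R=N^3$. The first $m-1$ stages have $R$ sites each and the last has $2R$ sites. The clock moves forward at rate $R/\Delta$ and never moves backward.
\item In case \eqref{it:s2}, each stage is one site. The clock moves forward at rate $a>0$ and backward at rate $b>0$, where $\M_q(a,b)=1$ and $\M_p(a,b)\le e^{-N}$. Such rates exist because $\M_p(1,b)/\M_q(1,b)\to0$ as $b\downarrow0$.
\end{itemize}
Under $L$ the clock moves autonomously, and the position moves according to $G_i$ while the clock is in stage $i$. This generator is irreducible. Its stationary distribution $\pi$ is the product of the normalized measure $\mu$ and the uniform distribution on the cycle. The total mass of $\mu$ lies in $[1,C]$.

Put $\ell_i=\min\{U_{i-1},U_i\}+2\varepsilon$, so that $\ell_i>\varepsilon$. Let $\Omega_i$ be the set of states with the clock in stage $i$ and the position in the window $[\ell_iN,2N]$. Let $A$ be the complement of $\Omega_1\cup\dots\cup\Omega_m$. For large $N$, no position in a window has a transition to or from $\partial$.

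\subsubsection{The slow chain}
Let $i,j$ be adjacent stages of the cycle. Let $\gamma_*$ be the value of $\gamma$ at the common endpoint of the $i$-th and $j$-th intervals. For $\{i,j\}=\{m,1\}$, take $\gamma_*=\gamma(0)=\gamma(s)=1$. Our choice of $m$ and \eqref{eq:discrete} give
\[
\min\{\gamma_i,\gamma_j\}\ge\gamma_*-\varepsilon,\qquad\min\{\ell_i,\ell_j\}\ge1-\gamma_* .
\]
In particular $\pi(\Omega_i\cup\Omega_j)\le Ce^{-(1-\gamma_*)N}$.

The function $\phi=e^{x/2}$ does not depend on the clock. As $\Lambda(w_i),\Lambda(w_j)\ge1$, it satisfies $P_\M\phi\le-N(\gamma_*-\varepsilon)\phi$ on $\Omega_i\cup\Omega_j$. Since $\phi>0$, the same inequality holds for the submatrix of $P_\M$ indexed by this set. By the Perron--Frobenius theorem, the largest eigenvalue of this submatrix is at most $-N(\gamma_*-\varepsilon)$. The submatrix is self-adjoint in $\ell^2(\pi)$. Hence the slow chain started from $\pi$ stays in $\Omega_i\cup\Omega_j$ throughout $[0,1]$ with probability at most
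\[
\pi(\Omega_i\cup\Omega_j)\,e^{-(\gamma_*-\varepsilon)N}\le Ce^{-(1-\varepsilon)N}.
\]

It remains to bound the probability that the slow clock visits at least three stages by time $1$. In case \eqref{it:s1} this clock is a symmetric walk with rate at most $R/\Delta$ in each direction, and it must move a distance at least $R/2$ from its starting point. By the exponential maximal inequality, this has probability at most $2e^{-R/C}$. In case \eqref{it:s2} the probability that it moves at all is at most $2e^{-N}$. Summing over adjacent pairs of stages, we conclude that
\begin{equation}\label{eq:slow}
T_{\mathrm{slow}}(1)\le Ce^{-(1-\varepsilon)N}.
\end{equation}

\subsubsection{The fast chain}
Call a path of the clock \emph{punctual} if it starts at the first site of stage $1$ and, during $[0,s]$, changes stage exactly $m-1$ times, entering stage $i+1$ at a time $s_i$ with $|s_i-i\Delta|\le1/N$. Put $s_0=0$ and $s_m=s$.

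In case \eqref{it:s1}, the time needed for $iR$ steps has mean $i\Delta$ and variance $O(N^{-3})$ for $i\le m+1$. By Chebyshev's inequality, the stationary clock is punctual with probability $(1-o(1))/((m+1)R)$. In case \eqref{it:s2}, the fast clock has rate $1$ in each direction, and for large $N$ it is punctual with probability $m^{-1}e^{-2s}(2/N)^{m-1}$. In both cases this probability is $e^{-o(N)}$. Independently of the clock, the position starts at $\lceil3\varepsilon N\rceil$ with probability at least $e^{-3\varepsilon N}/C$.

Condition on this starting position and on a punctual clock path. In case \eqref{it:s2}, reversiblization leaves the reversible generators $G_i$ unchanged. So in both cases, until $A$ is hit, the position agrees with the unrestricted walk $(\xi_r)$ that has rates $N\gamma_iw_i$ on $[s_{i-1},s_i]$. Let $\widetilde{\mathbb{P}}$ be the law under which these rates are replaced by $N\gamma_iw_i(z)e^{u_iz}$. Then
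\begin{equation}\label{eq:LR}
\ln\frac{d\mathbb{P}}{d\widetilde{\mathbb{P}}}=-\sum_{i=1}^m\Big(u_i(\xi_{s_i}-\xi_{s_{i-1}})-N\gamma_i\kappa_i(u_i)(s_i-s_{i-1})\Big).
\end{equation}
Under $\widetilde{\mathbb{P}}$ the walk has drift $Nv_i$ on $[s_{i-1},s_i]$ and total variance $O(N)$. Let $\bar U$ be the piecewise linear function with $\bar U(i\Delta)=U_i$. By Doob's inequality, the event
\[
\sup_{r\le s}\big|\xi_r-N(3\varepsilon+\bar U(r))\big|\le N^{2/3}
\]
has $\widetilde{\mathbb{P}}$-probability $1-o(1)$, uniformly over punctual clock paths.

On this event, for $r\in[s_{i-1},s_i]$,
\[
\ell_i+\varepsilon-o(1)\le\xi_r/N\le1+4\varepsilon+o(1),
\]
so for large $N$ the chain avoids $A$ up to time $s$. On the same event, \eqref{eq:discrete} shows that \eqref{eq:LR} is at least $-(\theta+\varepsilon)N-o(N)$. Collecting the three factors, we obtain
\begin{equation}\label{eq:fast}
T_{\mathrm{fast}}(s)\ge e^{-(\theta+4\varepsilon)N-o(N)} .
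\end{equation}
By \eqref{eq:eps}, \eqref{eq:slow} and \eqref{eq:fast}, the ratio $T_{\mathrm{fast}}(s)/T_{\mathrm{slow}}(1)^{\theta'}$ tends to infinity with $N$. \qed

\section{Characterizing the ordered functionals of hitting times}\label{sec:functionals}

We finish by determining which expectations are ordered with no loss at all. The answer is the same for every pair $p<q$.

\begin{theorem}[Maximality of the Laplace transform order]\label{thm:Laplace}
Fix $-\infty\le p<q\le\infty$. Let $\varphi\in C^1[0,\infty)$, with $\varphi'$ of at most polynomial growth. The following are equivalent.
\begin{enumerate}
\item\label{it:ord} (Ordering) $\mathbb{E}_\pi\varphi(\tau_A(P_q))\le\mathbb{E}_\pi\varphi(\tau_A(P_p))$ for all finite $\X$, all $\pi$, all non-empty $A$ and all $\pi$-stationary $L$ with $P_p$ irreducible.
\item\label{it:cm} (Complete monotonicity) $\varphi'(t)=\int_{[0,\infty)}e^{-\lambda t}\,\nu(d\lambda)$ for some positive measure $\nu$.
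\end{enumerate}
In particular, each of the inequalities $T_{P_q}(t)\le T_{P_p}(t)$ and $\mathbb{E}_\pi\tau_A(P_q)^\alpha\le\mathbb{E}_\pi\tau_A(P_p)^\alpha$, with $t>0$ and $\alpha>1$, fails for some such chain and set.
\end{theorem}

\begin{proof}
If \eqref{it:cm} holds, then $\varphi-\varphi(0)$ is a positive mixture of the functions $1-e^{-\lambda t}$ and $t$. So \eqref{it:ord} follows from \eqref{eq:CW} and the ordering of the means.

Assume \eqref{it:ord}. Fix $\lambda_1,\dots,\lambda_n>0$, positive probability vectors $(a_i)$ and $(b_i)$, and $R\ge1$. Take $\X=\{0,1,\dots,n,x,y,y'\}$ and $A=\{0\}$. Let $\pi$ be proportional to $1$ on $\{0,\dots,n\}$ and to $R^{-2}$ on $\{x,y,y'\}$. Define $M_0\in\mathcal{L}(\pi)$ by
\[
M_0(i,0)=\lambda_i,\qquad M_0(x,i)=Ra_i,\qquad M_0(y,i)=M_0(y',i)=Rb_i\qquad(1\le i\le n),
\]
with the reverse rates given by detailed balance and no other transitions. Let $M_\omega$ be obtained by adding a stationary flow $\omega$ in both directions along each edge of the triangle $x,y,y'$. Let $L$ be obtained from $M_0$ by adding a flow $2\eta$ around this triangle in one direction and $\eta$ in the other. Then $\pi L=0$, and $P_p=M_\omega$ with $\omega=\eta\M_p(2,1)$; the same holds for $q$.

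Put $g(r)=\mathbb{P}_x(\tau_A(M_0)>r)-\mathbb{P}_y(\tau_A(M_0)>r)$. By Duhamel's formula, reversibility and the symmetry between $y$ and $y'$,
\[
\frac{\partial}{\partial\omega}\Big|_{\omega=0}T_{M_\omega}(t)=-2\int_0^tg(r)g(t-r)\,dr .
\]
We have $\mathbb{E}_\pi\varphi(\tau_A(M_\omega))=\varphi(0)+\int_0^\infty\varphi'(t)T_{M_\omega}(t)\,dt$. The killed semigroups decay exponentially, uniformly in $\omega\ge0$, so we may differentiate under the integral. Since $\M_q(2,1)>\M_p(2,1)$, letting $\eta\to0$ in \eqref{it:ord} gives
\begin{equation}\label{eq:hankel}
\int_0^\infty\!\!\int_0^\infty\varphi'(r+t)g(r)g(t)\,dr\,dt\ge0 .
\end{equation}

As $R\to\infty$, $g(r)$ converges to $\sum_i(a_i-b_i)e^{-\lambda_ir}$ under a uniform exponentially decaying bound. Thus \eqref{eq:hankel} holds for every linear combination of decaying exponentials that vanishes at $0$. If $g$ is continuous with compact support in $(0,\infty)$, then $e^rg(r)$ is a uniform limit of polynomials in $e^{-r}$ that vanish at $r=0$. So \eqref{eq:hankel} holds for such $g$ as well.

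A theorem of \cite{W34} states that a continuous function $F$ on $(0,\infty)$ for which the kernel $F(r+t)$ is positive semidefinite has the form $F(t)=\int_{\mathbb{R}}e^{-\lambda t}\nu(d\lambda)$ with $\nu\ge0$. We apply it to $F=\varphi'$. Polynomial growth forces $\nu((-\infty,0))=0$, which proves \eqref{it:cm}.

For the last assertion, $\varphi(t)=t^\alpha$ violates \eqref{it:cm} when $\alpha>1$. An example in which the moments are not ordered has $T_{P_q}>T_{P_p}$ at some time, and rescaling $L$ moves this time to any given $t>0$.
\end{proof}

\end{document}
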